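\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{hyps}[theo]{Assumptions}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\bth}{\overline{\theta}}
\newcommand{\bV}{\overline{V}}

\title{A sharp smoothness threshold for cross-validation along the flow of a piecewise-deterministic Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

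\begin{abstract}
Aza\"{\i}s and Muller-Gueudin tune their kernel estimator of the jump rate by cross-validating a squared error integrated along a single orbit, a set that contains no data. We determine when such a programme can succeed. Let the error be integrated over a known compact piece of $k$-dimensional surface in a $D$-dimensional sample space, $1\le k<D$. Let the embedded chain be uniformly ergodic with bounded densities, and let the bandwidths $n^{-\alpha}$ range over $1/(D+4)\le\alpha\le\alpha_1<1/D$. Then a selector using $O(n)$ jumps can be asymptotically optimal for all $s$-H\"older models if and only if $s>2(1-k/D)$. Lipschitz regularity is thus never enough along a curve, whereas Stone's theorem for $k=D$ needs no smoothness. For $s\le2$, the best worst-case relative excess of the root integrated squared error is $n^{2/(D+4)-s/(2s+D-k)}$ up to logarithms, on both sides of the threshold. We also treat other search ranges and find the exponent of the validation sample size that restores optimality.
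\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A piecewise-deterministic Markov process (PDMP) \cite{Dav} follows a flow $\Phi$ and jumps either spontaneously, at a rate $\lambda$, or on reaching the boundary of its state space. A kernel $\cQ$ then gives its new position. Aza\"{\i}s and Muller-Gueudin \cite{AM} estimate $\lambda(x)$ in any dimension from the first $n$ post-jump locations and inter-jumping times. Each point of the reverse orbit $\mathcal C_x=\{\Phi(x,-t)\}$ provides an estimator, which is a ratio $\widehat\cF^n/\widehat\cG^n$ of recursive kernel statistics, and the point that maximizes $\widehat\cG^n$ is retained. In dimension one, other methods and comparisons are given in \cite{AD,KS}.

\smallskip

Only the values of $\widehat\cF^n$ and $\widehat\cG^n$ on $\mathcal C_x$ are used. For this reason the bandwidths in \cite{AM} aim at minimizing the Integrated Square Error (ISE) \emph{along that curve}. The ISE is estimated from the points of a second trajectory, of length $\widetilde n$, that fall in a thin tube around the curve. The supporting results \cite[Propositions 3.14 and 3.15]{AM} keep $n$ fixed and let $\widetilde n\to\infty$, while the algorithm is run with $\widetilde n\ll n$. The natural improvement would be \emph{asymptotic optimality}: the selected ISE, divided by the smallest ISE, should tend to one as $n\to\infty$. We ask whether this is achievable by any method.

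\smallskip

For the ISE of a density estimator over the whole space, Stone \cite{St} proved that cross-validation is asymptotically optimal under boundedness conditions alone. Dependent data are treated in \cite{HV}. The lower bounds of Hall and Marron \cite{HM} limit the speed at which the best bandwidth can be approached, and Devroye and Lugosi \cite{DL} showed that a location-dependent bandwidth cannot be tuned optimally in $L^1$. For losses carried by null sets, the selectors that we know of rely on a smooth expansion of the bias. Examples are local cross-validation at a point \cite{HS} and plug-in rules for level sets \cite{Qi}. The closest result is that of Chen and Gao \cite{CG}: a fixed integral of an $s$-H\"older function over a submanifold of codimension $m$ has minimax rate $n^{-s/(2s+m)}$. This rate reappears below. It does not by itself limit bandwidth selection, since a selector only has to rank some very particular estimators.

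\smallskip

In this article we consider uniformly ergodic processes with bounded densities and an $s$-H\"older target. The ISE is taken on a compact piece of dimension $k$ and codimension $m=D-k\ge1$, away from the ends of the orbit. The bandwidth exponents range over $[\alpha_0,\alpha_1]\subset(0,1/D)$, and the selector sees $N$ jumps in all, with $n\le N\le n^{O(1)}$. The answer is governed by
$$\psi_n=n^{(1-D\alpha_0)/2}\,N^{-s/(2s+m)}.$$
Theorem \ref{theo:up} gives a selector whose relative excess in root ISE is at most $\psi_n$, up to logarithms. It needs no second trajectory and only an upper bound on $s$. Theorem \ref{theo:low} shows, for the translation flow of the TCP example of \cite{AM}, that no selector improves on $\psi_n$. When $\psi_n\to0$, this lower bound requires $N=O(n)$ and $\alpha_0\le1/(2s+D)$. Each selector is defeated by one process that does not depend on $n$. Corollary \ref{cor:thr} deduces the exact condition for asymptotic optimality, critical case included. The results cover ordinary kernel density estimation from independent data, so they also say when Stone's theorem extends to a submanifold over such a search range.

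\smallskip

Section \ref{sec:2} sets up the problem and Section \ref{sec:3} states the results. Section \ref{sec:4} specializes them to the Lipschitz setting of \cite{AM}. Appendices \ref{app:A} to \ref{app:D} contain the proofs.

\section{Problem formulation}\label{sec:2}

\paragraph{List of notations:} The positive constants $c$ and $C$ may change from line to line and never depend on $n$. We write $u\asymp v$ when $cv\le u\le Cv$. The first basis vector is $e$. A function is $s$-H\"older if its derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$, so that $s=1$ means Lipschitz.

\subsection{Definition and notation}

The PDMP lives on an open set $E\subset\R^d$ and its flow is continuous. The forward and backward exit times from $E$ are $t^+$ and $t^-$. Given the post-jump location $Z_{i-1}=z$, the next inter-jumping time $S_i$ has, on $(0,t^+(z))$, the survival function and density
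$$G(z,t)=\exp\Big(-\int_0^t\lambda(\Phi(z,u))\,\ud u\Big),\qquad f(z,t)=\lambda(\Phi(z,t))\,G(z,t).$$
The remaining mass sits at $t^+(z)$ and corresponds to a forced jump. Then $Z_i$ is drawn from $\cQ(\Phi(z,S_i),\cdot)$. We observe the Markov chain $Y_i=(Z_{i-1},S_i)$, $i\ge1$. Its invariant law is $\mu$, and $\nu$ is the invariant density of $(Z_i)$.

\smallskip

We treat together the three kernel statistics of \cite{AM}, as Problems $\nu$, $\cG$ and $\cF$. Let $I\subset\R^k$ be a compact cube, $k\ge1$, and let $\xi:I\to E$ be a known bi-Lipschitz map. In Problem $\nu$ this map is arbitrary. In Problems $\cG$ and $\cF$ it describes an arc of $\mathcal C_x$:
$$k=1,\qquad\xi(t)=\Phi(x,-t),\qquad I\subset(0,t^-(x)).$$
Unlike \cite{AM}, we leave out the two ends of $\mathcal C_x$, where kernel estimators may suffer from boundary bias. We call $(E,\Phi,\xi)$ the \emph{geometry}. For $y=(z,u)$ and bandwidths $v,w$, define a function on $I$ by
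$$\varphi_{v,w}(y)(t)=v^{-d}\,\K_d\Big(\frac{z-\xi(t)}{v}\Big)\times(\text{time factor}),$$
with the following conventions.
\begin{center}
\begin{tabular}{c|c|c|c|c}
Problem & time factor & $H(z,t)$ & $D$ & $m=D-k$\\\hline
$\nu$ & $1$ & $\nu(z)$ & $d$ & $d-k$\\
$\cG$ & $\mathbf 1_{\{u>t\}}$ & $\nu(z)G(z,t)$ & $d$ & $d-1$\\
$\cF$ & $w^{-1}\K_1((u-t)/w)$ & $\nu(z)f(z,t)$ & $d+1$ & $d$
\end{tabular}
\end{center}
We always assume $m\ge1$. The target and its recursive estimator are
$$\theta(t)=H(\xi(t),t),\qquad\hth_a=\frac1n\sum_{i=1}^n\varphi_i(Y_i),\qquad\varphi_i=\varphi_{v_i,w_i},\quad v_i=v_0i^{-\alpha},\quad w_i=w_0i^{-\beta}.$$
Fix $v_0,w_0>0$ and $0<\alpha_0<\alpha_1<1/D$. In Problem $\cF$ the parameter is $a=(\alpha,\beta)\in\cA=[\alpha_0,\alpha_1]^2$. In the other two it is $a=\alpha\in\cA=[\alpha_0,\alpha_1]$, and we put $w_i=v_i$. All statements and proofs also apply to the non-recursive estimator, in which every $\varphi_i$ is replaced by $\varphi_n$.

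\smallskip

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(I)$ with the surface measure of $\xi$, whose density is bounded above and below. We set
$$\ISE(a)=\|\hth_a-\theta\|^2,\qquad\ISE_*=\min_{a\in\cA}\ISE(a).$$
A \emph{selector} is a sequence of measurable functions $\check a_n$ of $Y_1,\dots,Y_N$ with values in $\cA$, where $N=N(n)$ satisfies $n\le N\le n^{O(1)}$. It is \emph{asymptotically optimal} for a model if $\ISE(\check a_n)/\ISE_*\to1$ in probability. Finally, let
$$\varepsilon_n=N^{-s/(2s+m)},\qquad r_n=n^{-(1-D\alpha_0)/2},\qquad\psi_n=\varepsilon_n/r_n.$$

\subsection{Assumptions}

The kernels $\K_d$ and $\K_1$ are Lipschitz probability densities with compact support, positive at the origin. For a given geometry and $s>0$, the class $\mathcal M_s$ consists of the models (jump rate, transition kernel and initial law) that satisfy the following conditions.

\begin{hyps}\label{hyp}~
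\begin{itemize}
\item For some $b>1$, we have $\sup_z\|\prob(Z_i\in\cdot\,|\,Z_0=z)-\nu\|_{TV}=O(b^{-i})$.
\item The kernel $\cQ$ has a bounded density, $f$ is bounded, and $t^+:E\to(0,\infty]$ is continuous.
\item The function $H$ is $s$-H\"older near $\{(\xi(t),t):t\in I\}$, and $\theta$ is not identically zero.
\end{itemize}
\end{hyps}

\begin{rem}
The regularity imposed in \cite[Assumptions 2.3]{AM} corresponds to $s=1$. We use uniform ergodicity in place of the contraction condition in \cite[Assumptions 2.4]{AM}. Taken at two equal starting points, that condition would force the transitions to be point masses. When $\cQ(y,\cdot)$ does not depend on $y$, Problem $\nu$ is density estimation from an independent sample.
\end{rem}

\section{Selection procedure and lower bounds}\label{sec:3}

\subsection{Cross-validation from one trajectory}

Fix $\overline s>0$. Define $\widetilde\varphi_\rho$ like $\varphi_{\rho,\rho}$, but from bounded, compactly supported kernels with integral one whose moments of orders $1,\dots,\lceil\overline s\rceil-1$ vanish. Let $q=\lceil\log^2n\rceil$. For each residue $j$ modulo $2q$, put
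$$\hth^{\,j}_a=\frac1n\sum_{i\le n,\ i\equiv j}\varphi_i(Y_i),\qquad\widetilde\theta^{\,j}_\rho=\text{the average of $\widetilde\varphi_\rho(Y_i)$ over $q<i\le N$, $i\equiv j+q$}.$$
Each piece $\hth^{\,j}_a$ of the estimator is validated on observations at least $q$ steps away from it:
$$\CV_\rho(a)=\|\hth_a\|^2-2\sum_j\langle\hth^{\,j}_a,\widetilde\theta^{\,j}_\rho\rangle.$$
This is a smoothed criterion in the spirit of \cite{HMP}, and $\rho$ plays the part of the tube radius of \cite{AM}. We choose it by Lepski's method \cite{Le}. Set
\begin{align*}
\CV_\rho(a,a')&=\CV_\rho(a)-\CV_\rho(a'),&\Delta(a,a')&=\sum_j\|\hth^{\,j}_a-\hth^{\,j}_{a'}\|,\\
\sigma_\rho&=(\log n)^3(N\rho^m)^{-1/2},&T_\rho(a,a')&=\sigma_\rho\,\Delta(a,a')+\sigma_\rho^2.
\end{align*}
The radii range over the powers of two in $[1/N,1]$. Let $\widehat\rho$ be the largest radius $\rho$ such that $|\CV_\rho-\CV_{\rho'}|\le2T_{\rho'}$ on $\cA^2$ for every radius $\rho'\le\rho$. Our selector $\widehat a_n$ is a minimizer of $a\mapsto\CV_{\widehat\rho}(a)$.

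\begin{theo}\label{theo:up}
Consider any of the three problems, any geometry and any model in $\mathcal M_s$ with $s\le\overline s$. Almost surely, for all large $n$,
$$\sqrt{\ISE(\widehat a_n)}\le\sqrt{\ISE_*}+(\log n)^C\varepsilon_n\qquad\text{and}\qquad\sqrt{\ISE_*}\ge c\,r_n.$$
In particular, $\sqrt{\ISE(\widehat a_n)/\ISE_*}-1=O((\log n)^C\psi_n)$.
\end{theo}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

\begin{rem}
The tube of \cite{AM} is a union of orbits. For a smooth flow, its cross-section at $\xi(t)$ is proportional to $|\det D_x\Phi(x,-t)|/|\partial_t\Phi(x,-t)|$, to first order in the radius. This Jacobian, which is constant for translations, is omitted in \cite[Appendix C]{AM}. It does not arise here because our tube has a constant radius.
\end{rem}

\subsection{Lower bounds for all selectors}

The \emph{straight geometry} is given by
$$E=(-3,3)^d,\qquad\Phi(z,t)=z+te,\qquad x=0,\qquad I=[1,2]^k,\qquad\xi(t)=(-t,0).$$

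\begin{theo}\label{theo:low}
Consider any of the three problems in the straight geometry, and let $s>0$.
\begin{enumerate}
\item[(i)] Assume $\liminf\psi_n>0$. For every $M>0$ and every sequence of estimators $\check\theta_n$ based on $Y_1,\dots,Y_N$, there is a model in $\mathcal M_s$ such that
\begin{equation}\label{eq:low}
\prob\Big(\|\check\theta_n-\theta\|>(1+M\psi_n)\sqrt{\ISE_*}\Big)>\frac13\qquad\text{for infinitely many }n.
\end{equation}
\item[(ii)] Assume $\psi_n\to0$, $N=O(n)$ and $\alpha_0\le1/(2s+D)$. There is $M>0$ such that, for every selector $\check a_n$, some model in $\mathcal M_s$ satisfies \eqref{eq:low} with $\check\theta_n=\hth_{\check a_n}$.
\end{enumerate}
\end{theo}
\begin{proof}See Appendix \ref{app:C}.\end{proof}

\begin{rem}\label{rem:models}
In the models that we construct, the $Y_i$ are independent with law $\mu$. A second trajectory of length $\widetilde n$ therefore amounts to $N=n+\widetilde n$. For $s=1$ these models satisfy Assumptions 2.1, 2.3 and 3.13 of \cite{AM}. In Problem $\cF$ they share one transition kernel, so only the jump rate is unknown.
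\end{rem}

In two of the problems, the failure of optimality does not depend on the geometry.

\begin{prop}\label{prop:geo}
Consider Problem $\nu$ or $\cG$ in any geometry with continuous $t^+$, and assume $\liminf\psi_n>0$. For every $M>0$ and every selector $\check a_n$, some model in $\mathcal M_s$ satisfies $\prob(\ISE(\check a_n)>M\,\ISE_*)>1/3$ for infinitely many $n$.
\end{prop}
\begin{proof}See Appendix \ref{app:D}.\end{proof}

\subsection{When can the bandwidths be chosen optimally?}

\begin{cor}\label{cor:thr}
Consider Problem $\nu$ or $\cG$ in any geometry with continuous $t^+$, or Problem $\cF$ in the straight geometry. Let $N\asymp n^\gamma$ with $\gamma\ge1$. A selector that is asymptotically optimal for every model in $\mathcal M_s$ exists if and only if
\begin{equation}\label{eq:thr}
\gamma>(1-D\alpha_0)\Big(1+\frac{m}{2s}\Big).
\end{equation}
For $\gamma=1$ and $\alpha_0=1/(D+4)$, this condition reads
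$$s>2\Big(1-\frac kD\Big).$$
Condition \eqref{eq:thr} is also sufficient in Problem $\cF$ for every geometry.
\end{cor}
\begin{proof}
Under \eqref{eq:thr}, $\psi_n$ decays like a power of $n$ and Theorem \ref{theo:up} applies with $\overline s\ge s$. Otherwise $\liminf\psi_n>0$, and we use Theorem \ref{theo:low}(i) or Proposition \ref{prop:geo}.
\end{proof}

The exponent $1/(D+4)$ is the classical optimal one for a symmetric nonnegative kernel and a smooth target, so a useful search range should contain it. For this $\alpha_0$, $N=O(n)$ and $s\le2$, Theorems \ref{theo:up} and \ref{theo:low} identify the best worst-case order of $\sqrt{\ISE(\check a_n)/\ISE_*}-1$. It is $n^{2/(D+4)-s/(2s+m)}$, up to a power of $\log n$ that we do not determine.

\section{Application to Lipschitz models}\label{sec:4}

Take $s=1$ and $k=1$ as in \cite{AM}, with the straight geometry and $\alpha_0=1/(D+4)$. The threshold $2(1-1/D)$ is at least one, so no selector is asymptotically optimal on $\mathcal M_1$ when $\widetilde n=O(n)$. The table gives the factor that is then lost on the ISE, and the exponents $\gamma$ for which $\widetilde n\asymp n^\gamma$ restores optimality.

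\begin{center}
\begin{tabular}{l|c|c|c|c}
Statistic & $D$ & threshold on $s$ & factor lost & optimality iff\\\hline
$\widehat\cG^n$ for $d=2$, or $\widehat\cF^n$ for $d=1$ & $2$ & $1$ & any given constant & $\gamma>1$\\
$\widehat\cG^n$ for $d=3$, or $\widehat\cF^n$ for $d=2$ & $3$ & $4/3$ & $n^{1/14}$ & $\gamma>8/7$\\
$\widehat\cG^n$ for $d=4$, or $\widehat\cF^n$ for $d=3$ & $4$ & $3/2$ & $n^{1/10}$ & $\gamma>5/4$
\end{tabular}
\end{center}

The algorithm of \cite{AM} searches over all positive exponents. Theorem \ref{theo:low}(i) still applies, because it covers arbitrary estimators and a larger search range can only decrease the smallest ISE. We may then take $\alpha_0$ arbitrarily small. For $\widetilde n=O(n)$ and any $\eta>0$, the worst-case factor exceeds $n^{(D-1)/(D+1)-\eta}$. Optimality on $\mathcal M_1$ remains impossible for $\widetilde n\asymp n^\gamma$ with $\gamma<(D+1)/2$. The validation trajectory would thus have to be much longer than the one used for estimation.

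These are worst-case statements about the ISE along the orbit. They do not concern the pointwise risk of the final ratio estimator. Nor do they exclude good behavior on a given model: by Theorem \ref{theo:up}, $\widehat a_n$ is asymptotically optimal whenever $\ISE_*$ exceeds $\varepsilon_n^2$ by a power of $n$.

\appendix

\section{Ergodicity and concentration}\label{app:A}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log n)^CY$ w.o.p.\ for some $C$.

\smallskip

Freedman's inequality \cite{Fr} states that a martingale started at zero, with increments bounded by $U$ and predictable variation bounded by $\sigma^2$, satisfies
$$\prob\big(\max_j|M_j|\ge y\big)\le2\exp\big(-y^2/(2\sigma^2+2Uy)\big).$$
Hence, with probability at least $1-2\exp(-\log^2n)$,
\begin{equation}\label{eq:fr}
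\max_j|M_j|\le C(\sigma\log n+U\log^2n).
\end{equation}
By uniform ergodicity, $\sup_y\|\prob(Y_{i+q}\in\cdot\,|\,Y_i=y)-\mu\|_{TV}\le Cb^{-q}$. This gives the following \emph{decoupling property}. For $1\le j\le q$, the law of $(Y_j,Y_{j+q},\dots)$, up to index $N$, is within $CNb^{-q}$ in total variation of that of independent variables, all but the first with law $\mu$. The error is smaller than every power of $1/n$. Applying \eqref{eq:fr} to each of the $q$ subsequences, we get for deterministic real functions $\phi_i$
\begin{equation}\label{eq:add}
\sum_{i\le n}\big(\phi_i(Y_i)-\mu\phi_i\big)\prec\Big(\sum_{i\le n}\mu(\phi_i^2)\Big)^{1/2}+\max_{i\le n}\|\phi_i\|_\infty.
\end{equation}

Let $\omega=v^dw$ in Problem $\cF$ and $\omega=v^d$ otherwise. Each $\varphi=\varphi_i$, and each $\varphi=\widetilde\varphi_\rho$ with $\rho$ small, satisfies
\begin{equation}\label{eq:ker}
|\varphi(y)(t)|\le\frac C\omega,\qquad\int_I|\varphi(y)(t)|\,\ud t\le\frac C{v^m},\qquad\E\big[\,|\varphi(Y_{l+1})(t)|\ \big|\ Y_l\big]\le C.
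\end{equation}
In Problem $\cF$, the second bound comes from integrating the time factor. Otherwise it holds because $\{t:|\xi(t)-z|\le Cv\}$ has diameter $O(v)$. The third bound follows from the bounds on $\cQ$ and $f$. Indeed, $t<t^+(\xi(t))$ on $I$ and $t^+$ is continuous, so in Problem $\cF$ small windows contain no forced jump. Only boundedly many indices $i$ have a window that is not small, and their bandwidths are bounded below.

By the Cauchy--Schwarz inequality, $\langle g,\varphi(y)\rangle^2\le C\int_I|\varphi(y)|\int_Ig^2|\varphi(y)|$. Therefore
\begin{equation}\label{eq:weak}
\E\big[\langle g,\varphi(Y_{l+1})\rangle^2\,\big|\,Y_l\big]\le Cv^{-m}\|g\|^2,\qquad|\langle g,\varphi(y)\rangle|\le Cv^{-m}\|g\|_\infty.
\end{equation}
By invariance, the conditional bounds in \eqref{eq:ker} and \eqref{eq:weak} also hold under $\mu$.

\smallskip

Two reductions are used below. First, our statistics are Lipschitz in $a$ with constant $n^{O(1)}$. A union bound over a net of polynomial size thus makes our w.o.p.\ bounds simultaneous in $a$. Second, suppose that $|X(t)|\le n^{O(1)}$ and that $X(t)\prec y_n$ for each $t$, with uniform constants and a deterministic $y_n\ge n^{-O(1)}$. Then $\|X\|\prec y_n$. Indeed, by Markov's inequality, for each $p$ the set of exceptional $t$ has measure at most $n^{-p}$ w.o.p.

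\smallskip

Write $\omega_i$ for the value of $\omega$ at $(v_i,w_i)$, and set
$$V=V(a)=\frac1{n\omega_n},\qquad W=W(a)=\frac1{nv_n^m}.$$
Uniformly on $\cA$, we have
\begin{equation}\label{eq:VW}
c\,r_n^2\le V\le Cn^{-(1-D\alpha_1)},\qquad c/n\le W\le Cn^{-k\alpha_0}V.
\end{equation}
Finally, let
$$\bth_a=\frac1n\sum_{i\le n}\mu\varphi_i,\qquad\bV(a)=\frac1{n^2}\sum_{i\le n}\mu(\|\varphi_i\|^2),\qquad R(a)=\|\bth_a-\theta\|^2+\bV(a).$$
The next lemma is an analogue, on a null set, of the approximation of the ISE by its mean \cite{MH}. Its proof starts from the martingale decomposition used in \cite{AM}.

\begin{lem}\label{lem:ise}
Under Assumptions \ref{hyp}, $\bV\asymp V$ uniformly on $\cA$ for large $n$, and
$$\sup_{a\in\cA}\Big|\frac{\ISE(a)}{R(a)}-1\Big|\prec n^{-k\alpha_0/2}.$$
The model enters the constants only through the ergodicity bound, the bounds on $\cQ$ and $f$, and a positive lower bound for $H$ on a neighborhood of one point $(\xi(t),t)$.
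\end{lem}

\begin{proof}
The bound $\bV\le CV$ follows from \eqref{eq:ker}. For $t$ in a set of positive measure and $i\ge n/2$, the lower bound on $H$ gives $\mu(\varphi_i(\cdot)(t)^2)\ge c/\omega_i\ge c/\omega_n$. Hence $\bV\ge cV$.

Fix $a$ and put $B=\bth_a-\theta$. For $i\ge2$, let $P_i=\E[\varphi_i(Y_i)\,|\,Y_{i-1}]$ and $X_i=(\varphi_i(Y_i)-P_i)/n$. Let $M_j=\sum_{2\le i\le j}X_i$. Then
$$\hth_a-\theta=B+M_n+\mathcal R_n,\qquad\mathcal R_n=\frac{\varphi_1(Y_1)-\mu\varphi_1}{n}+\frac1n\sum_{i=2}^n(P_i-\mu\varphi_i).$$
By \eqref{eq:ker}, both $\|\varphi_i(y)\|/n$ and $\|X_i\|$ are at most $C\sqrt{VW}$. Moreover $P_i(t)$ is a bounded function of $Y_{i-1}$ whose $\mu$-mean is $\mu\varphi_i(t)$. Thus \eqref{eq:add} yields $\|\mathcal R_n\|\prec\sqrt W$. For fixed $t$, the increments and the predictable variation of $M_j(t)$ are at most $CV$. By \eqref{eq:fr}, $\max_j\|M_j\|\le(\log n)^{C_0}\sqrt V$ w.o.p.\ for some $C_0$.

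Now expand
$$\|B+M_n\|^2=\|B\|^2+\sum_i\|X_i\|^2+2\sum_i\langle X_i,B+M_{i-1}\rangle.$$
Stop the last sum when $\|M_{i-1}\|$ first exceeds $(\log n)^{C_0}\sqrt V$, and put $K=\|B\|+(\log n)^{C_0}\sqrt V$. The stopped martingale has increments at most $CK\sqrt{VW}$. By \eqref{eq:weak}, its predictable variation is at most $CK^2W$. The last sum is therefore $O_\prec(K\sqrt W)$.

For the middle sum, apply \eqref{eq:add} to $\phi_i=\|\varphi_i\|^2/n^2\le CVW$. This gives
$$n^{-2}\sum_i\|\varphi_i(Y_i)\|^2=\bV+O_\prec(V\sqrt W).$$
By Minkowski's inequality, the square root of the left side differs from $(\sum_i\|X_i\|^2)^{1/2}$ by at most $C(n^{-1/2}+\sqrt{VW})\le C\sqrt W$. So $\sum_i\|X_i\|^2=\bV+O_\prec(\sqrt{VW})$. Adding $\mathcal R_n$, we obtain
$$\ISE(a)-R(a)\prec\sqrt W\,\big(\|B\|+\sqrt V\big)\le C\sqrt{W/V}\,R(a).$$
We conclude with \eqref{eq:VW} and a net.
\end{proof}

\section{Proof of Theorem \ref{theo:up}}\label{app:B}

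By the Borel--Cantelli lemma, it suffices to prove both inequalities w.o.p. The second one follows from Lemma \ref{lem:ise} and \eqref{eq:VW}.

\subsection{Pieces of the estimator}

We claim that, simultaneously in $a$ and $j$,
\begin{equation}\label{eq:fold}
\Big\|\hth^{\,j}_a-\frac{\bth_a}{2q}\Big\|\prec\sqrt{V(a)}\qquad\text{and}\qquad\|\hth^{\,j}_a\|_\infty\le\frac Cq\quad\text{w.o.p.}
\end{equation}
The kernels are Lipschitz with compact support, and consecutive bandwidths have ratio $1+O(1/i)$. Hence $|\mu\varphi_{i+1}(t)-\mu\varphi_i(t)|\le C/i$. Grouping the indices in runs of length $2q$, we get
$$\Big|\frac1n\sum_{i\le n,\ i\equiv j}\mu\varphi_i(t)-\frac{\bth_a(t)}{2q}\Big|\le\frac{Cq\log n}{n}.$$
With \eqref{eq:add} and \eqref{eq:ker}, this shows that $\hth^{\,j}_a(t)-\bth_a(t)/(2q)\prec\sqrt V$ for each $t$. The first claim follows.

In Problems $\nu$ and $\cF$, the estimator is Lipschitz in $t$ with constant $n^{O(1)}$. A net in $t$ then gives the second claim, since $\bth_a$ is bounded and $V$ decays like a power of $n$. In Problem $\cG$, the estimator lies between zero and the estimator of Problem $\nu$ on the same curve.

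Summing \eqref{eq:fold} over $j$ and using Lemma \ref{lem:ise}, we find, simultaneously in $a$ and $a'$,
\begin{equation}\label{eq:Delta}
\Delta(a,a')\prec\|\bth_a-\bth_{a'}\|+\sqrt{V(a)}+\sqrt{V(a')}\prec\sqrt{\ISE(a)}+\sqrt{\ISE(a')}.
\end{equation}

\subsection{Error of the criterion}

Let $\rho_*$ be the largest power of two not exceeding $N^{-1/(2s+m)}$. For large $n$ it lies in $[1/N,1]$, and $\sigma_{\rho_*}\le C(\log n)^3\varepsilon_n$. Fix a radius $\rho\le\rho_*$ and put $g_j=\hth^{\,j}_a-\hth^{\,j}_{a'}$. Then
\begin{equation}\label{eq:id}
\CV_\rho(a,a')-\big(\ISE(a)-\ISE(a')\big)=-2\sum_j\langle g_j,\widetilde\theta^{\,j}_\rho-\theta\rangle.
\end{equation}
Taylor's formula for $H$ gives $\|\mu\widetilde\varphi_\rho-\theta\|\le C\rho^s\le C\sigma_\rho/(\log n)^3$.

For fixed $j$, the functions $g_j$ and $\widetilde\theta^{\,j}_\rho$ use disjoint sets of indices from one residue class modulo $q$. By the decoupling property, we may treat $\widetilde\theta^{\,j}_\rho$ as an average over at least $N/(4q)$ independent observations with law $\mu$, independent of $g_j$. Conditionally on $g_j$, \eqref{eq:fr} and \eqref{eq:weak} give, w.o.p.,
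$$|\langle g_j,\widetilde\theta^{\,j}_\rho-\mu\widetilde\varphi_\rho\rangle|\le C\|g_j\|\Big(\frac{q\log^2n}{N\rho^m}\Big)^{1/2}+C\|g_j\|_\infty\frac{q\log^2n}{N\rho^m}\le\frac{C}{\log n}\big(\|g_j\|\sigma_\rho+\|g_j\|_\infty\sigma_\rho^2\big).$$
By \eqref{eq:fold}, $\sum_j\|g_j\|_\infty\le C$. Insert these bounds in \eqref{eq:id}, and use a net of $\cA^2$ whose discretization error is at most $1/N$. W.o.p., for all $a,a'$ and all radii $\rho\le\rho_*$,
\begin{equation}\label{eq:crit}
\big|\CV_\rho(a,a')-\big(\ISE(a)-\ISE(a')\big)\big|\le T_\rho(a,a').
\end{equation}

\subsection{Conclusion}

Since $T_\rho$ decreases in $\rho$, \eqref{eq:crit} implies $\widehat\rho\ge\rho_*$. The definition of $\widehat\rho$ then shows that $\CV_{\widehat\rho}(a,a')$ is within $3T_{\rho_*}(a,a')$ of $\ISE(a)-\ISE(a')$. Take $a=\widehat a_n$, let $a'$ minimize the ISE, and put $y=\sqrt{\ISE(\widehat a_n)}$ and $y_*=\sqrt{\ISE_*}$. By \eqref{eq:Delta}, w.o.p.,
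$$y^2-y_*^2\le3T_{\rho_*}(a,a')\le\eta(y+y_*)+\eta^2,\qquad\text{where }\eta=(\log n)^C\varepsilon_n.$$
If $y>\eta$, the right side is at most $2\eta(y+y_*)$. In all cases $y\le y_*+2\eta$.\hfill$\Box$

\section{Proof of Theorem \ref{theo:low}}\label{app:C}

\subsection{Sketch of the proof}

A bump of height $\varepsilon_n$ and width $\varepsilon_n^{1/s}$ around the curve cannot be detected, yet it moves the whole target. We add a wider bump so that the undetectable one decides which bandwidth is best. In case (i), each of two models has a bandwidth whose bias cancels along the entire curve. Bias cancellation at a single point is studied in \cite{SS}. In case (ii), the risk has two separated minimizers, and the undetectable bump breaks the tie. A lacunary sum of such bumps finally gives one model.

\subsection{A family of models}

A \emph{profile} is a continuous function $g:\R^m\to[-1/2,1/2]$ supported in $\{|y|\le1/4\}$. To each profile we attach a model in which $\cQ(y,\cdot)$ and the initial law both have density $\nu$. The $Y_i$ are then independent with law $\mu$. We write $\prob_g$ for the law of $(Y_1,\dots,Y_N)$ and $\theta_g$ for the target.

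\smallskip

\emph{Problems $\nu$ and $\cG$.} Write $z=(z',z'')\in\R^k\times\R^m$. Let $\phi$ be smooth and odd, with $|\phi|\le1$ and $\phi=1$ on $(-\infty,-1/2]$. Take
$$\lambda=1,\qquad\nu(z)=6^{-d}\big(1+\phi(z_1)g(z'')\big).$$
On a fixed neighborhood of $\{(\xi(t),t)\}$ we have $H(z,t)=p(t)(1+g(z''))$, with $p(t)=6^{-d}$ or $p(t)=6^{-d}\exp(-t)$ respectively.

\smallskip

\emph{Problem $\cF$.} Let $p$ be the constant $6^{-d}/4$. Take
$$\nu(z)=p\,(4-z_1),\qquad\lambda=\frac{1+g}{\Gamma_g},\qquad\Gamma_g(z)=4-z_1-\int_{-\infty}^{z_1}g(u,z_2,\dots,z_d)\,\ud u\in[3/4,8].$$
Since $\partial_1\Gamma_g=-(1+g)$, we have
$$G(z,t)=\frac{\Gamma_g(z+te)}{\Gamma_g(z)},\qquad f(z,t)=\frac{1+g(z+te)}{\Gamma_g(z)}.$$
For $z_1<-1/4$, $\Gamma_g(z)=4-z_1$, and therefore $H(z,t)=p\,(1+g(z+te))$.

\smallskip

In each case the model belongs to $\mathcal M_s$ when $g$ is $s$-H\"older, and Lemma \ref{lem:ise} holds uniformly over all profiles. Furthermore,
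\begin{equation}\label{eq:tv}
|g-g'|\le\eta\,\mathbf 1_{\{|y|\le\rho\}}\quad\Longrightarrow\quad\|\prob_g-\prob_{g'}\|_{TV}^2\le CN\eta^2\rho^m.
\end{equation}
By Pinsker's inequality, it suffices to bound the $\chi^2$ divergence of one observation by $C\eta^2\rho^m$. This is immediate in Problems $\nu$ and $\cG$. In Problem $\cF$, use the dominating measure $\ud z\,(\mathbf 1_{\{0<t<t^+(z)\}}\ud t+\delta_{t^+(z)}(\ud t))$. The two densities are bounded below, and they differ by at most
$$C\eta\,\mathbf 1_{\{|z+te|\le\rho\}}+C\eta\rho\,\mathbf 1_{\{|(z_2,\dots,z_d)|\le\rho\}}.$$
We may assume $\rho\le1/4$. The square of this bound then has integral $O(\eta^2\rho^d)$, which proves \eqref{eq:tv}.

\smallskip

Let $U$ and $\widetilde U$ be independent with densities $\K_d$ and $\K_1$. Put $\zeta_{v,w}=vU+w\widetilde Ue$ in Problem $\cF$, and $\zeta_{v,w}=vU''$ otherwise. Let $\pi_a$ be the average over $i\le n$ of the laws of $\zeta_{v_i,w_i}$. The formulas for $H$ apply on all but boundedly many windows. Hence, uniformly in $a$, $t$ and $g$,
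\begin{equation}\label{eq:bias}
\theta_g=(1+g(0))\,p,\qquad\bth_a-\theta_g=\big(\pi_ag-g(0)\big)\,p+O(1/n).
\end{equation}
Similarly, if $g_0$ is a fixed profile that is constant near $0$, then $\pi_ag_0-g_0(0)=O(1/n)$.

\smallskip

Fix a smooth $\chi:\R^m\to[0,1]$ equal to $1$ for $|y|\le1/2$ and to $0$ for $|y|\ge1$, and let $\chi_r=\chi(\cdot/r)$. Put $h_0=n^{-\alpha_0}$. Let $a[h]$ be the parameter with $n^{-\alpha}=h$, and with $\beta=\alpha$ in Problem $\cF$. For any fixed $C$, it belongs to $\cA$ when $h_0/C\le h\le h_0$ and $n$ is large. We have
\begin{equation}\label{eq:pi}
V(a[h])\asymp\frac1{nh^D},\qquad1-C\,\frac hr\le\pi_{a[h]}\chi_r\le C\Big(\frac rh\Big)^m.
\end{equation}
The upper bound holds because $\zeta_{v,w}$ has density at most $Cv^{-m}$. For the lower bound, note that $|\zeta_{v_i,w_i}|\le Ch(n/i)^\alpha\le Chn/i$. This exceeds $r/2$ only when $i\le Cnh/r$.

\subsection{From one sample size to infinitely many}

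Let $\Sigma=\{0\}$ and let $\delta(y)$ be the distance from $y$ to $\Sigma$. Another set $\Sigma$ will be used in Appendix \ref{app:D}. An \emph{$L$-block} is a smooth compactly supported function $u$, constant on a neighborhood of $\Sigma$, such that
\begin{equation}\label{eq:block}
|\partial^\iota u(y)|\le L\,\delta(y)^{s-|\iota|}\qquad\text{for }y\notin\Sigma\text{ and }1\le|\iota|\le\lceil s\rceil.
\end{equation}
For instance, $\eta\chi_r$ is a $C|\eta|r^{-s}$-block. Given estimators $\check\theta_n$ and positive numbers $t_n$, define the event
$$\Omega_n(g)=\Big\{\|\check\theta_n-\theta_g\|>t_n\min_{a\in\cA}\|\hth_a-\theta_g\|\Big\}.$$

\begin{lem}\label{lem:glue}
Suppose that some $L$ has the following property. For every smooth profile $g_0$, constant near $\Sigma$ and with $\|g_0\|_\infty<1/4$, there are $L$-blocks $u_n$ such that $\|u_n\|_\infty\to0$, the supports of the $u_n$ shrink to $\Sigma$, and
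$$\prob_{g_0+u_n}\big(\Omega_n(g_0+u_n)\big)>1/3\qquad\text{for all large }n.$$
Then some $s$-H\"older profile $g$ satisfies $\prob_g(\Omega_n(g))>1/3$ for infinitely many $n$.
\end{lem}

\begin{proof}
Fix $n$ and give the profiles the uniform norm. Then $g\mapsto\prob_g$ is continuous in total variation, and $g\mapsto\theta_g$ is continuous in $L^2$. The inequality defining $\Omega_n(g)$ is strict. By Fatou's lemma, the set $O_n=\{g:\prob_g(\Omega_n(g))>1/3\}$ is therefore open.

Start from $g_0=0$, and obtain $g_j=g_{j-1}+u_{n_j}\in O_{n_j}$ by applying the hypothesis to $g_{j-1}$. Take $n_j>n_{j-1}$ so large that $u_{n_j}$ is supported in an open neighborhood of $\Sigma$ on which $g_{j-1}$ is constant, and within distance $1/j$ of $\Sigma$. Then $g_j$ is again an $L$-block. We can also make the norms $\|u_{n_j}\|_\infty$ decrease so fast that $\|g_j\|_\infty<1/4$ for all $j$, and that the uniform limit $g$ belongs to every $O_{n_j}$.

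The function $g$ is continuous and equals a constant $g_\Sigma$ on $\Sigma$. Outside $\Sigma$ it is smooth and satisfies \eqref{eq:block}. Integrating along a shortest segment to $\Sigma$ gives $|g-g_\Sigma|\le C\delta^s$. So the derivatives of $g-g_\Sigma$ of order less than $\lceil s\rceil$ exist everywhere, vanish on $\Sigma$ and are bounded by $C\delta^{s-|\iota|}$. If $|y-y'|\le\delta(y)/2$, the H\"older inequality between $y$ and $y'$ follows from \eqref{eq:block} and the mean value theorem. Otherwise $\delta(y)$ and $\delta(y')$ are at most $3|y-y'|$, and it follows from the preceding bound.
\end{proof}

It remains to check the hypothesis of Lemma \ref{lem:glue} with $t_n=1+M\psi_n$. Fix $g_0$. The constants chosen below do not depend on $g_0$, which only affects the remainders and how large $n$ must be.

\subsection{Case (i): two bandwidths without bias}

For constants $\Lambda$, $A$ and $\tau$, to be chosen in this order, put
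\begin{equation}\label{eq:scales}
h=h_0/\Lambda,\qquad\eta=A\varepsilon_n,\qquad\rho=\tau N^{-1/(2s+m)}.
\end{equation}
Since $\varepsilon_n\ge cr_n$, we have $\rho^m=\tau^m/(N\varepsilon_n^2)=O(h_0^D)$. As $D>m$, it follows that $\rho=o(h_0)$. Define
$$u^j=\eta\,(3\chi_h-j\chi_\rho),\qquad j=1,2.$$
These are $L$-blocks with $L=CA\tau^{-s}$. By \eqref{eq:bias}, the bias under $g_0+u^j$ is $\eta\,b_j(a)\,p+O(1/n)$, where
$$b_j(a)=3\pi_a\chi_h-3+j-j\pi_a\chi_\rho.$$
By \eqref{eq:pi},
$$b_j(a[h_0])\le C\Lambda^{-m}-1,\qquad b_j(a[h/\Lambda])\ge1-C/\Lambda-o(1).$$
Fix $\Lambda$ so large that the first bound is negative and the second is eventually positive. By continuity, $b_j$ vanishes at some $a[h']$ with $h_0/\Lambda^2\le h'\le h_0$. At this parameter $R\le C\Lambda^{2D}r_n^2$. By Lemma \ref{lem:ise}, under either model, $\sqrt{\ISE_*}\le C_1r_n$ with probability tending to one. The constant $C_1$ depends on neither $A$ nor $\tau$.

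Choose $A$ such that $A\|p\|\psi_n/(2C_1)>1+M\psi_n$ for large $n$. This is possible because $\liminf\psi_n>0$. We have $N\eta^2\rho^m=A^2\tau^m$, so by \eqref{eq:tv} we can choose $\tau$ such that the two laws are within $1/10$ in total variation. The two targets are at distance $\eta\|p\|$. Hence, under one of the two models,
$$\prob\big(\|\check\theta_n-\theta\|\ge\eta\|p\|/2\big)\ge0.45.$$
For this model and large $n$, the event $\Omega_n$ has probability greater than $1/3$. Lemma \ref{lem:glue} proves (i).

\subsection{Case (ii): two tied minimizers}

\paragraph{The wide bump.} There is a constant $J$ such that, for $y\in\{0,3e\}$ and $v\vee w\ge J$,
\begin{equation}\label{eq:ball}
\prob(|\zeta_{v,w}-y|\le1)\asymp(1\vee v)^{1-m}(v\vee w)^{-1},
\end{equation}
where $w=v$ outside Problem $\cF$. Indeed, the density of $(U,\widetilde U)$ is bounded, has compact support, and is bounded below on some cube $[-r,r]^{d+1}$. Compare the ball with an inscribed and a circumscribed cube. Each of the last $m-1$ coordinates of $\zeta_{v,w}$ contributes a factor of order $(1\vee v)^{-1}$. The first coordinate confines the variable with coefficient $v\vee w$ to an interval of length of order $(v\vee w)^{-1}$. This interval lies in $[-r,r]$ if $J=8/r$ and the other variable, when present, lies in $[-r/2,r/2]$. This proves \eqref{eq:ball}.

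Consequently, for $M_0$ large enough, the function $\Xi=-\chi_1+M_0\,\chi_2(\cdot-3e)$ satisfies
\begin{equation}\label{eq:Xi}
\Xi\ge-1,\qquad\Xi=-1\text{ near }0,\qquad\E\,\Xi(\zeta_{v,w})\ge0\quad\text{if }v\vee w\ge J.
\end{equation}

\paragraph{Creating the tie.} Let $h=h_0/\Lambda$ and $V_*=1/(nh^D)=\Lambda^Dr_n^2$. For $A\ge0$, define
$$u_A=\frac{\sqrt{AV_*}}{\|p\|}\,\Xi(\cdot/h),\qquad b(a)=1+\pi_a\big(\Xi(\cdot/h)\big)\in[0,1+M_0].$$
Let $R_A$ and $\bV_A$ denote $R$ and $\bV$ for the profile $g_0+u_A$. They are continuous in $(A,a)$. By \eqref{eq:bias}, uniformly in $a$ and in bounded $A$,
$$R_A(a)/V_*=A\,b(a)^2+\bV_A(a)/V_*+o(1).$$
Cover $\cA$ by the compact sets $\cA_1=\{v_n\vee w_n\le Jh\}$ and $\cA_2=\{v_n\vee w_n\ge Jh\}$. Lemma \ref{lem:ise}, \eqref{eq:pi} and \eqref{eq:Xi} give the following facts, with constants independent of $\Lambda$ and $A$.
\begin{itemize}
\item On $\cA_1$, we have $\bV_A\ge c_1V_*$.
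\item For a large fixed $\Lambda'$, the point $a[h/\Lambda']$ lies in $\cA_1$. At this point $\bV_A\le C_2V_*$ and $b\le(1+M_0)(1-\pi_a\chi_h)\le1/2$.
\item On $\cA_2$, we have $b\ge1$, because $v_i\vee w_i\ge Jh$ for all $i\le n$.
\item For large $\Lambda$, the point $a[h_0]$ lies in $\cA_2$. At this point $b\le1+C\Lambda^{-m}$ and $\bV_A\le C\Lambda^{-D}V_*$.
\end{itemize}
Fix $\Lambda$ so large that $R_A(a[h_0])/V_*\le A+c_1/4+o(1)$ for all $A\le2C_2$. For $A=0$, the minimum of $R_A$ on $\cA_2$ is then smaller than its minimum on $\cA_1$. For $A=2C_2$ the order is reversed: the minimum of $R_A/V_*$ is at most $3C_2/2+o(1)$ on $\cA_1$, and at least $2C_2-o(1)$ on $\cA_2$.

Hence there is $A=A_n\in(0,2C_2)$ for which $R_A$ has global minimizers $a_1\in\cA_1$ and $a_2\in\cA_2$. The minimum is at most $Cr_n^2$. Comparing $a_1$ with $a[h_0]$ gives $A(1-b(a_1)^2)\ge c_1/2$. Since $b(a_2)\ge1$, it follows that
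$$\sqrt A\,\big(b(a_2)-b(a_1)\big)\ge\frac{c_1}{4\sqrt{2C_2}}.$$
By \eqref{eq:bias}, $\langle\bth_{a_2}-\bth_{a_1},p\rangle\ge2c_2r_n$ for some $c_2>0$.

\paragraph{The tie survives the noise.} Work under $\prob=\prob_{g_0+u_A}$, with target $\theta$. We have $V(a_l)\le Cr_n^2$ for $l=1,2$. So \eqref{eq:add}, \eqref{eq:weak} and \eqref{eq:VW} give
$$\langle\hth_{a_l}-\bth_{a_l},p\rangle\prec\sqrt{W(a_l)}\le Cn^{-k\alpha_0/2}r_n.$$
Lemma \ref{lem:ise} gives $\ISE(a_l)-\ISE_*\prec n^{-k\alpha_0/2}r_n^2$. Now $n^{-k\alpha_0/2}r_n=n^{-(1-m\alpha_0)/2}$. This is smaller than $\varepsilon_n$ by a power of $n$, because $N=O(n)$ and $\alpha_0<1/(2s+m)$. Thus, with probability tending to one,
\begin{equation}\label{eq:tie}
\langle\hth_{a_2}-\hth_{a_1},p\rangle\ge c_2r_n,\qquad\ISE(a_1)+\ISE(a_2)\le2\,\ISE_*+c_2\varepsilon_nr_n,\qquad\ISE_*\le Cr_n^2.
\end{equation}

\paragraph{Breaking the tie.} Let $u^\pm=u_A\pm\varepsilon_n\chi_\rho$, with $\rho=\tau N^{-1/(2s+m)}$. By \eqref{eq:tv}, we can fix $\tau$ such that both laws $\prob_{g_0+u^\pm}$ are within $1/10$ of $\prob$. The condition $\alpha_0\le1/(2s+D)$ gives $\sqrt{V_*}\le Ch^s$, so the $u^\pm$ are $L$-blocks for a fixed $L$. Their targets are $\theta\pm\varepsilon_np$, and the corresponding errors are
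$$\ISE^\pm(a)=\ISE(a)\mp2\varepsilon_n\langle\hth_a-\theta,p\rangle+\varepsilon_n^2\|p\|^2.$$
On the event \eqref{eq:tie}, whatever the value of $\check a_n$,
\begin{multline*}
\big[\ISE^+(\check a_n)-\ISE^+(a_2)\big]+\big[\ISE^-(\check a_n)-\ISE^-(a_1)\big]\\
=2\,\ISE(\check a_n)-\ISE(a_1)-\ISE(a_2)+2\varepsilon_n\langle\hth_{a_2}-\hth_{a_1},p\rangle\ \ge\ c_2\varepsilon_nr_n.
\end{multline*}
On the same event $\min\ISE^\pm\le Cr_n^2$, since $\varepsilon_n=o(r_n)$. For at least one sign, therefore,
$$\ISE^\pm(\check a_n)>(1+c\psi_n)\min\ISE^\pm.$$
Take $M=c/3$, so that $(1+M\psi_n)^2\le1+c\psi_n$ for large $n$. The union of the two events $\Omega_n(g_0+u^\pm)$ has $\prob$-probability tending to one. One of them thus has $\prob$-probability at least $0.45$, and probability at least $0.35$ under its own model. Lemma \ref{lem:glue} proves (ii).\hfill$\Box$

\section{Proof of Proposition \ref{prop:geo}}\label{app:D}

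Let now $\Sigma=\xi(I)\subset\R^d$. Since $\xi$ is bi-Lipschitz, the part of $\Sigma$ in a ball of radius $v$ is covered by $O((v/r)^k)$ balls of radius $r\le v$. Hence the set $\{\delta\le r\}$ has volume $O(v^kr^m)$ in such a ball, and total volume $O(r^m)$ for $r\le1$.

Fix a smooth density $\nu_0$ with compact support in $E$, equal to a positive constant near $\Sigma$. A profile is now a continuous function $g:\R^d\to[-1/2,1/2]$. Its model has $\lambda=1$ and independent post-jump locations with density proportional to $\nu_0(1+g)$. On a fixed neighborhood of $\{(\xi(t),t)\}$, we have
$$H(z,t)=c_g\,p(t)\,(1+g(z)),$$
where $c_g\asymp1$, and $p(t)=1$ or $p(t)=\exp(-t)$. If $|g-g'|\le\eta\mathbf 1_{\{\delta\le\rho\}}$, then $|c_g-c_{g'}|\le C\eta\rho^m$, and the conclusion of \eqref{eq:tv} holds. Lemma \ref{lem:ise} is again uniform over profiles, and the proof of Lemma \ref{lem:glue} is unchanged. We apply the latter with $\check\theta_n=\hth_{\check a_n}$ and $t_n=\sqrt M$.

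Mollifying the indicator of $\{\delta\le3r/4\}$ gives a function $\chi_r$ with values in $[0,1]$, equal to $1$ on $\{\delta\le r/2\}$ and to $0$ on $\{\delta\ge r\}$, with $|\partial^\iota\chi_r|\le Cr^{-|\iota|}$. Take $h$, $\eta$ and $\rho$ as in \eqref{eq:scales}, so that $\rho=o(h)$. Consider the two $CA\tau^{-s}$-blocks
$$u^1=\eta\chi_h,\qquad u^2=\eta(\chi_h-\chi_\rho).$$

Under $g_0+u^1$, use the parameter $a[h/\Lambda]$. All but a fraction $C/\Lambda$ of the windows lie in $\{\delta\le h/2\}$, where $u^1$ is constant. The bias is thus at most $C\eta/\Lambda+O(1/n)$.

Under $g_0+u^2$, use the parameter $a[h_0]$. The block $u^2$ vanishes on $\Sigma$ and is bounded by $\eta\mathbf 1_{\{\delta\le h\}}$. By the volume estimate, the bias is at most $C\eta\Lambda^{-m}+O(1/n)$.

Lemma \ref{lem:ise} now shows that, under either model and with probability tending to one,
$$\sqrt{\ISE_*}\le C\eta/\Lambda+C\Lambda^Dr_n\le C\eta\,\big(\Lambda^{-1}+\Lambda^D/A\big).$$
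The two targets are at distance at least $2c\eta$, with $c$ independent of $\Lambda$, $A$ and $\tau$. Choose $\Lambda$, and then $A$, so that the last bound is smaller than $c\eta/\sqrt M$. Then choose $\tau$ so that the two laws are within $1/10$ in total variation. Under one of them, $\sqrt{\ISE(\check a_n)}\ge c\eta$ with probability at least $0.45$. This verifies the hypothesis of Lemma \ref{lem:glue}.\hfill$\Box$

\end{document}
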